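# Stability Limits of Sequence-Based Control over TCP-like Networks: When Late Packets Are Worse Than Lost Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean-square stabilization of linear plants by sequence-based control over TCP-like networks with i.i.d. delays and losses, where the actuator executes the newest sequence it has received. Fischer, Hekler, Dolgov, and Hanebeck conjectured that the optimal controller for this setup has a larger stability region than a design that discards late packets. We disprove this. For a second-order plant, turning 2% of the packets from lost into late makes stabilization impossible for every controller. We then study how long the sequences must be to avoid the effect, for delays that fill an interval with maximum $D$. In the limit of weak instability, the critical arrival rate is a staircase in the horizon $N$. Its $\ell$-th plateau has a closed-form value and covers $(2\ell-1)D+\ell-1\le N\le 2\ell D+\ell-1$; between plateaus we give bounds. For single-input plants whose only eigenvalue is real, unstable, and of multiplicity $n\ge2$, we also find the sharp order of the stability margin consumed by a small fraction $\delta$ of late packets. It can be as large as $\delta^{1/(2n-1)}$.

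## 1. INTRODUCTION

A Networked Control System (NCS) that runs on a general-purpose network has to cope with packets that arrive late or not at all. Sequence-based control counters both effects by filling each packet with inputs for the current and the next $N$ time steps [2]. The actuator keeps the newest packet and works through it until a newer one arrives. The basic design questions are which plants can be stabilized in this way and how large $N$ must be.

Without a buffer, much is known. A single-input plant tolerates i.i.d. losses up to the inverse squared product of its unstable eigenvalue moduli [3], [4], and a constant delay can be included through a delay-dependent Riccati equation [5]. With a buffer, Gupta et al. [6] solved the Linear Quadratic Gaussian (LQG) problem for networks that either deliver a packet at once or lose it. Their design applies to a network with delays if late packets are discarded.

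Fischer, Hekler, Dolgov, and Hanebeck [1] derived the optimal LQG controller for an actuator that also accepts late packets. They conjectured that its stability region is larger than that of [6]. Later work gave separate sufficient conditions for bounded and for unbounded cost, together with bounds on the minimal sequence length [7], and sufficient conditions for nonlinear plants without acknowledgments [8].

Another line of work changes the actuator so that it only accepts packets computed from a correct prediction of its past inputs [9], [10]. A violation of this prediction consistency is known to endanger a given predictive controller. To our knowledge, it has been open whether a controller optimized for the ordinary actuator can compensate for it.

In this paper, we show that it cannot, and we quantify the loss. The lower bounds hold for all causal controllers, linear or not. We assume that the usable delays fill an interval with maximum $D\le N$.

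- **Weakly unstable plants (Theorem 1).** In this limit, the critical arrival rate is a staircase in $N$. A single-input plant with $n$ equally unstable modes reaches the ideal rate exactly from $N=(2n-1)D+n-1$ on. At the natural choice $N=D+n-1$, with $D\ge1$ and $D\geq n-1$, it needs $n$ times that rate. If all delays $0,\dots,N$ occur, the buffer gives no gain in this limit for any fixed $N$.
- **Rare late packets (Theorem 2).** Consider a single-input plant whose only eigenvalue is real, unstable, and of multiplicity $n\ge2$, and let $N\ge n-1$. A small fraction $\delta$ of late packets consumes a stability margin of order $\delta^\beta$, with an explicit exponent $\beta$. Discarding them costs order $\delta$, and $\beta$ can be as small as $1/(2n-1)$.

Either result refutes the conjecture in [1]. With a consistency check at the actuator, $N=D+n-1$ suffices (Proposition 1), so the loss is due to the actuator logic.

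The cause is that a late packet can enter a sequence in the middle, or interrupt another one. Sequences that steer several modes through one input rely on the cancellation of large entries, and executing only a part of them is harmful. Our lower bounds compare two histories that the controller cannot distinguish. This is a quantitative relative of the argument for the coordinated attack problem [11].

### 1.1 Notation

The Euclidean and spectral norms are written $|\cdot|$, the spectral radius is $\rho(A)$, and $a_+=\max(a,0)$. We put $\mathcal K_r(A,B)=\operatorname{range}[B,AB,\dots,A^{r-1}B]$. A *quotient* $(\bar F,\bar B)$ of $(F,B)$ is the pair induced on $\mathbb R^n/V$ by an $F$-invariant subspace $V\ne\mathbb R^n$, where $V=\{0\}$ is allowed. The positive constants $C$ and $\alpha$ may change from line to line. They never depend on the small parameters $h,\gamma,\delta$ or on the control law.

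### 1.2 Outline

Sec. 2 states the problem, and sec. 3 derives the stability conditions. Sec. 4 gives an explicit counterexample to the conjecture and illustrates the staircase. Sec. 5 lists what remains open.

## 2. SYSTEM SETUP & PROBLEM FORMULATION

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m, \tag{1}$$
with $(A,B)$ controllable and $A$ invertible. The noise is i.i.d. with zero mean and covariance $W\succ0$. The initial state has a finite second moment. The noise, the initial state, and the network are independent.

At time $s$, the controller sends a packet $U_s$ with entries $U_s(l)$ for the times $s\le l\le s+N$. We set $U_s(l)=0$ for all other $l$, so the default input is zero. The delays $\tau_s$ are i.i.d. with $q_j=\operatorname{Prob}[\tau_s=j]$. A packet delayed by more than $N$ steps is useless and counts as lost ($\tau_s=\infty$). We assume that $q_j>0$ exactly for $d\le j\le D$, where $0\le d\le D\le N$. The probabilities of a lost and of a late packet are
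$$p=1-\sum_{j=0}^Dq_j,\qquad \delta=\sum_{j=1}^Dq_j .$$

As in [1], the actuator applies
$$u_k=U_{S_k}(k),\qquad S_k=\max\{s:\ s+\tau_s\le k\}, \tag{2}$$
with $S_k=-1$ and $U_{-1}=0$ before the first arrival. Packet $s$ is *accepted* at time $k$ if $S_k=s>S_{k-1}$. The network is TCP-like: $U_k$ may be any, possibly randomized, function of $x_0,\dots,x_k$ and $S_0,\dots,S_{k-1}$.

We call the loop *stabilizable* if
$$\sup_K\ \frac1K\ \inf\ \mathrm E\sum_{k=0}^{K-1}\big(|x_k|^2+|u_k|^2\big)<\infty, \tag{3}$$
where the infimum is over all control laws. For constant positive definite weights, this says that the optimal LQG cost per step is bounded.

**Remark 1.** Our necessary conditions also hold if the controller only receives noisy and delayed measurements. The sufficient conditions hold in the Gaussian output feedback setup of [1], with independent links, whenever the Kalman filter has bounded mean-square error. One applies the law of sec. 3.2 to the estimate. Its increments $\hat x_{k+1}-A\hat x_k-Bu_k$ are uncorrelated, have bounded variance, and are independent of the actuator link.

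Whatever logic the actuator uses, stabilizability requires
$$p\,\rho(A)^2<1. \tag{4}$$
Indeed, the last $i$ packets are all lost with probability $p^i$, so that $\mathrm E|x_{k+1}|^2\ge\sum_{i\le k}p^i\operatorname{tr}(A^iWA^{i\mathrm T})$, as in [4]. We ask how close (2) can come to this ideal limit, and we consider two cases.

**Case A (weak instability).** Let $A=I+hF$; if $m=1$, then $A=e^{hF}$ is also allowed. The pair $(F,B)$ is controllable, and $F$ has an eigenvalue with positive real part. Let $q_j=h\nu a_j$, with fixed $a_d,\dots,a_D>0$ that sum to one. Thus $\nu>0$ is the arrival rate per unit time when the sampling period is $h$, and delays are counted in samples. We call $\nu$ *sufficient* if the loop is stabilizable for all small $h$, and *insufficient* if it is unstabilizable for all small $h$. For $\ell\ge1$, define
$$N_\ell=(2\ell-1)D+\ell-1,\qquad \nu_\ell=\max_{(\bar F,\bar B)}\frac{2\operatorname{tr}\bar F}{\dim\mathcal K_\ell(\bar F,\bar B)}, \tag{5}$$
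where the maximum runs over all quotients. For $m=1$, the denominator is the smaller of $\ell$ and the dimension of the quotient. If $\mu_1\ge\dots\ge\mu_n$ are the real parts of the eigenvalues of $F$, this gives
$$\nu_\ell=\max\Big\{2\mu_1,\ \frac2\ell\sum_i(\mu_i)_+\Big\}\qquad(m=1). \tag{6}$$

**Case B (rare late packets).** Let $m=1$ and $n\ge2$, and let $A$ have a single eigenvalue $\lambda$, which is real with $|\lambda|>1$. Let $D\ge1$ and $N\ge\max(D,n-1)$. Let $q_j=\delta a_j$ for $1\le j\le D$, with fixed $a_j>0$ that sum to one, and let $q_0=1-p-\delta$. The distance to the limit (4) is $\gamma=1-p\lambda^2$.

## 3. DERIVATION OF THE STABILITY CONDITIONS

Sec. 3.1 describes each accepted packet as a jump of a predicted state. Sec. 3.2 constructs a control law, and sec. 3.3 derives conditions that every stabilizing law must meet. The results are collected in sec. 3.4, followed by three supporting lemmas.

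### 3.1 System Modeling

Let $\mathcal G_k$ be the history before the buffer update at time $k$, including $x_k$ and $U_k$. Put $\varepsilon_j=\operatorname{Prob}[\tau_s>j]$ and $\varepsilon_{-1}=1$. Given $\mathcal G_k$, the packets newer than $S_{k-1}$ have independent delays, conditioned only on not having arrived. Such a packet of age $j$ is therefore accepted with probability
$$\frac{q_j}{\varepsilon_{j-1}}\prod_{i=0}^{j-1}\frac{\varepsilon_i}{\varepsilon_{i-1}}=q_j .$$
This is the Markov model of [1], [8]. We write it as
$$S_k=\max(S_{k-1},\,k-\sigma_k), \tag{7}$$
where the $\sigma_k$ are i.i.d. with the law of $\tau_s$. The variables $\sigma_k,\sigma_{k+1},\dots$ are independent of $\mathcal G_k$ and of the noise.

The effect of the remaining entries of a sequence $U$, referred to time $k$, is
$$\Phi_k(U)=\sum_{l\ge k}A^{k-l-1}BU(l),\qquad\text{so that}\qquad BU(k)=A\Phi_k(U)-\Phi_{k+1}(U). \tag{8}$$
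Define the predicted state and the jump that a packet of age $j$ would cause by
$$\xi_k=x_k+\Phi_k(U_{S_{k-1}}),\qquad e_{k,j}=\mathbf 1\{S_{k-1}<k-j\}\,\Phi_k(U_{k-j}-U_{S_{k-1}}).$$
Both are $\mathcal G_k$-measurable. With $e_{k,\infty}=0$, equations (1), (2), and (8) give
$$\xi_{k+1}=A(\xi_k+e_{k,\sigma_k})+w_k. \tag{9}$$

### 3.2 Calculation of a Stabilizing Control Law

Fix $r\le N$ and matrices $G_0,\dots,G_r\in\mathbb R^{m\times n}$, and put
$$\Gamma=A^{-N-1}\sum_{i=0}^rA^iBG_i .$$
We first ignore the noise. The law works in cycles. A cycle starts at time $0$ in a state $x$, and all earlier packets are zero from that time on. Let $t_1$ be the first time at which a packet $s_1\ge0$ is accepted.

- For $s\le t_1$, the controller sends the *burst* $b_s$. Its only nonzero entries are $b_s(s+N-i)=-G_iA^sx$ for $0\le i\le r$. Hence $\Phi_s(b_s)=-\Gamma A^sx$.
- For $t_1<s\le t_1+N$, it sends a copy of the acknowledged buffer $U_{S_{s-1}}$.

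At time $t_1+N+1$, all entries have expired, and a new cycle starts from $x^+=x_{t_1+N+1}$.

From time $t_1$ on, the buffer holds some burst $b_s$ with $s_1\le s\le t_1$. Let $t_1<t_2<\cdots$ be the times at which it switches to a burst with a different index. We speak of a *cut* if some $t_i$ exceeds $s_1+N-r$. These bursts are all zero before time $s_1+N-r$. Without a cut, exactly one of them is therefore executed in full, and
$$x^+=A^{t_1+N+1-s}(I-\Gamma)A^sx\qquad\text{for some }s\in[t_1-D,t_1]. \tag{10}$$
With or without a cut, $|x^+|\le C(1+\max_i|G_i|)\,|A^{t_1}x|$.

A packet sent after $t_i$ and no later than $t_{i+1}$ copies the burst installed at $t_i$. The switch at $t_{i+1}$ is thus caused by a packet sent no later than $t_i$. That packet is late, and $t_{i+1}\le t_i+D$. If the first accepted packet is on time, there is no further switch and no cut. Otherwise $t_i\le s_1+iD$, so a cut needs at least $\kappa=\lceil(N-r+1)/D\rceil$ late acceptances, each within $D$ steps of the previous one. By (7),
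$$\operatorname{Prob}[t_1=k]\le(1-p)\,p^{(k-D)_+},\qquad \operatorname{Prob}[t_1=k,\ \text{cut}]\le p^{(k-D)_+}\,\delta\,(D\delta)^{\kappa-1}. \tag{11}$$
For $D=0$, there are no cuts.

Suppose that (4) holds and that $\mathrm E|x^+|^2\le\theta|x|^2$ for all $x$, with $\theta<1$. The expected cost of one cycle is then bounded by a multiple of $|x|^2$, and so is the total cost of all cycles. To handle the noise, start one copy of this law for $x_0$ and one for each $w_{k-1}$, which is known at time $k$. Send the sum of their packets. The responses are linear in $x_0$ and the $w_k$, with coefficients that depend only on the network. Their cross terms vanish in expectation, so (3) holds.

**Case A.** Let $\nu>\nu_\ell$ and $N\ge N_\ell$, and take $r=\ell-1$. By Lemma 1 at the end of this section, there are coordinates and a symmetric matrix $X$ with
$$0\preceq X\preceq I,\qquad \operatorname{range}X\subset\mathcal K_\ell(F,B),\qquad F+F^{\mathrm T}\prec\nu X. \tag{12}$$
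Write $X=\sum_{i\le r}F^iBH_i$, replace $F$ by $(A-I)/h$, and expand in powers of $A$. This yields $G_i=O(h^{-r})$ with $\Gamma=X+O(h)$. Since $(I-X)^2\preceq I-X$ and $p=1-h\nu$, we have for small $h$ and all $y$
$$p|Ay|^2+h\nu|(I-X)y|^2\le(1-\alpha h)|y|^2 .$$
In particular, (4) holds. Set $y=A^kx$, multiply by $p^k$, and sum over $k$. With $\Theta=h\sum_kp^k|A^kx|^2$, we get
$$h\nu\sum_kp^k|(I-X)A^kx|^2\le|x|^2-\alpha\Theta .$$
Thus $\Theta\le|x|^2/\alpha$. Also $\Theta\ge|x|^2/C$, because $p|Ay|^2\ge(1-Ch)|y|^2$. Now (10) and (11) give
$$\mathrm E|x^+|^2\le p^{-D}\big(|x|^2-\alpha\Theta\big)+C\big(h+h^{\kappa-2r-1}\big)\Theta ,$$
where the term with $\kappa$ is absent if $D=0$. For $D\ge1$, the condition $N\ge N_\ell$ is equivalent to $\kappa\ge2r+2$. The cycle therefore contracts for small $h$, and $\nu$ is sufficient.

**Case B.** Let $\gamma>0$. Take $r=n-1$ and choose the $G_i$ so that $\Gamma=I$. Then $x^+=0$ unless there is a cut. From $|A^k|\le C(1+k)^{n-1}|\lambda|^k$ and (11),
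$$\mathrm E|x^+|^2\le C\delta^\kappa\gamma^{-(2n-1)}|x|^2,\qquad \kappa=\lceil(N-n+2)/D\rceil . \tag{13}$$

### 3.3 Calculation of Lower Bounds

Suppose that the loop is stabilizable and that $p>0$. For each $K$, choose a law with cost $O(K)$. Entries $U_s(s+c)$ with $c<d$ are never applied, and we set them to zero. Every other entry is applied with conditional probability at least $q_dp^N$. Hence $\sum_{s<K-N}\mathrm E|U_s|^2=O(K)$.

For a quadratic quantity $f_k$, define
$$\langle f\rangle=\lim_{K\to\infty}\sum_k\omega_k\,\mathrm Ef_k ,$$
where the weights $\omega_k$ are proportional to $(\min(k,K-k)-4N-4)_+$ and sum to one. The limit is taken along a subsequence on which the finitely many averages below converge. Since $|\omega_{k+1}-\omega_k|=O(K^{-2})$, these averages are invariant under time shifts. We drop the time index and write $\|f\|=\langle|f|^2\rangle^{1/2}$.

Everything below applies equally to a quotient of the plant, with $n$ denoting its dimension. By (9), $\langle\xi\xi^{\mathrm T}\rangle\succeq W\succ0$. We choose coordinates in which $\langle\xi\xi^{\mathrm T}\rangle=I$. Then (9) gives
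$$A^{-1}A^{-\mathrm T}\succeq pI+\sum_{j=d}^Dq_j\big\langle(\xi+e_j)(\xi+e_j)^{\mathrm T}\big\rangle . \tag{14}$$

These coordinates depend on the control law, but $A$ is well conditioned in them. Put $\lambda=1$ in Case A. In Case B, assume that $\gamma>0$ is small and put $h=\gamma$. By (14), $|A|^2\le1/p\le\lambda^2(1+Ch)$. Lemma 2 then shows that
$$|A-\lambda I|\le Ch. \tag{15}$$
Taking the trace in (14) gives
$$\sum_jq_j\|\xi+e_j\|^2\le\operatorname{tr}(A^{-1}A^{-\mathrm T})-np\le Ch. \tag{16}$$

Next, we measure what a packet still contains from position $c$ on. For $d\le c\le N$, put $t=s+\min(c,D)$ and $\chi=\mathbf 1\{S_{t-1}<s\}$. For a fixed orthogonal projector $\Pi$, define
$$T_{s,c}=\chi\,\Phi_{s+c}(U_s-U_{S_{t-1}}),\qquad R_{s,c}=T_{s,c}+\chi\,\Pi A^{s+c-t}\xi_t .$$
For $c\le D$, the tail $T_{s,c}$ is the jump $e_{s+c,c}$. We always have $\|T_c\|\le\|R_c\|+C$. Lemma 3 provides the two key estimates. If $c>D\ge1$ and $c'=\max(c-D,d)$, then
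$$\|R_c\|\le C\|\xi+e_D\|\cdot|\Pi|+(p^Dq_D)^{-1/2}\,\|R_{c'}\| . \tag{17}$$
If $r\ge1$ and $d\le j\le D$, then, with $\mathcal K_r=\mathcal K_r(A,B)$,
$$\|\operatorname{dist}(e_j,\mathcal K_r)\|\le Ch\|e_j\|+Ch^r\max_{j\le c\le N-r+1}\|T_c\| , \tag{18}$$
where an empty maximum is zero. Let $\kappa(c)=1$ for $c\le D$ and $\kappa(c)=\lceil c/D\rceil$ otherwise. In (17), we have $\kappa(c')=\kappa(c)-1$.

**Case A.** Let $N\le N_\ell+D$, which means $N-\ell+1\le2\ell D$. By (16), $\|e_j\|\le C$. Induction on (17) with $\Pi=0$ gives $\|T_c\|\le Ch^{(1-\kappa(c))/2}$. In (18) with $r=\ell$, only positions with $\kappa(c)\le2\ell$ occur. Hence
$$\|\operatorname{dist}(e_j,\mathcal K_\ell)\|\le C\sqrt h . \tag{19}$$

From now on, let $\Pi$ project onto $\mathcal K_\ell$. Its rank is $k_\ell=\dim\mathcal K_\ell(F,B)$. By (19),
$$\|(I-\Pi)(\xi+e_j)\|^2\ge n-k_\ell-C\sqrt h .$$
By (15), $\operatorname{tr}(A^{-1}A^{-\mathrm T})=n-2h\operatorname{tr}F+O(h^2)$. Substituting both into (16) and dividing by $h$ yields
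$$\nu\sum_ja_j\|\Pi(\xi+e_j)\|^2\le\nu k_\ell-2\operatorname{tr}F+C\sqrt h . \tag{20}$$
Apply this to a quotient that attains the maximum in (5). If $\nu<\nu_\ell$, the right side is negative for small $h$. Thus $\nu$ is insufficient.

To see that $N_\ell$ cannot be lowered, let $m=1$, $\ell\ge2$, $\sum_i(\mu_i)_+\ge\ell\mu_1$, and $N<N_\ell$. Work on the quotient that carries the eigenvalues with positive real part. Its dimension is at least $\ell$, so $k_\ell=\ell$ and $2\operatorname{tr}F=\ell\nu_\ell$. Let $\nu\in[\nu_\ell,\nu_\ell+1]$; the constants are uniform on this interval. For $z=\max_j\|\Pi(\xi+e_j)\|$, inequality (20) gives
$$z^2\le C(\nu-\nu_\ell)+C\sqrt h. \tag{21}$$

For $j\le D$, we have $R_j=\chi\Pi(\xi+e_j)+(I-\Pi)e_j$, so $\|R_j\|\le z+C\sqrt h$ by (19). Induction on (17) gives
$$\|R_c\|\le C(z+\sqrt h)\,h^{(1-\kappa(c))/2}.$$
In (18) with $r=\ell-1$, only positions with $\kappa(c)\le2r+1$ occur, because $N<N_\ell$. Hence $\|\operatorname{dist}(e_j,\mathcal K_{\ell-1})\|\le C(z+\sqrt h)$. For a unit vector $v\in\mathcal K_\ell$ orthogonal to $\mathcal K_{\ell-1}$,
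$$1=\|v^{\mathrm T}\xi\|\le\|v^{\mathrm T}(\xi+e_j)\|+\|v^{\mathrm T}e_j\|\le C(z+\sqrt h).$$
This contradicts (21) if $\nu-\nu_\ell$ and $h$ are small.

**Case B.** For small $\delta$, the probability $q_0$ is bounded away from zero. By (16), $\|\xi+e_0\|^2\le C\gamma$, and $\|\xi+e_j\|^2\le C\gamma/\delta$ for $j\ge1$. Take $\Pi=I$, so that $R_j=\chi(\xi+e_j)$ for $j\le D$. Induction on (17) gives
$$\|R_c\|\le C\sqrt\gamma\,\delta^{-\kappa(c)/2}.$$
Let $v$ be a unit vector orthogonal to $\mathcal K_{n-1}$. By (18) with $j=0$ and $r=n-1$,
$$1=\|v^{\mathrm T}\xi\|\le\|\xi+e_0\|+\|v^{\mathrm T}e_0\|\le C\sqrt\gamma+C\gamma^{n-1}\big(1+\sqrt\gamma\,\delta^{-\kappa/2}\big),$$
with $\kappa$ as in (13). For small $\gamma$, this forces
$$\gamma^{2n-1}\ge\alpha\,\delta^\kappa . \tag{22}$$

### 3.4 Resulting Stability Regions

We collect the conclusions of secs. 3.2 and 3.3.

**Theorem 1.** *In Case A, the following holds for every $\ell\ge1$.*

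1. *If $N\ge N_\ell$, every rate $\nu>\nu_\ell$ is sufficient.*
2. *If $N\le N_\ell+D$, every rate $\nu<\nu_\ell$ is insufficient.*
3. *If $m=1$, $\ell\ge2$, $\sum_i(\mu_i)_+\ge\ell\mu_1$, and $N<N_\ell$, there is an $\epsilon>0$ such that every rate $\nu<\nu_\ell+\epsilon$ is insufficient.*

*In particular, the critical rate is exactly $\nu_\ell$ for $N_\ell\le N\le N_\ell+D$.*

Each further plateau costs $2D+1$ entries per packet. For the $D$ lengths between two plateaus, the theorem gives the bounds $\nu_{\ell+1}$ and $\nu_\ell$ but no exact value.

**Remark 2.** Suppose that all delays $0,\dots,N$ occur, as for a geometric or Poisson delay. Then $N=D=N_1$, and the critical rate is $\nu_1$ for every $N$. This is the rate needed on a delay-free link without a buffer. An actuator that discards late packets sees $D=0$ and the arrival rate $a_0\nu$, so its critical rate is $\nu_{N+1}/a_0$.

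By (6), $\nu_{N+1}<\nu_1$ for every $N\ge1$ and every single-input plant with at least two unstable eigenvalues. For all these plants, the conjecture of [1] fails in Case A once $a_0$ is close enough to one. If all $\mu_i$ are equal and $N\ge n-1$, the optimal controller of [1] needs $a_0n$ times the arrival rate of the discarding design.

**Theorem 2.** *In Case B, let*
$$\beta=\frac1{2n-1}\left\lceil\frac{N-n+2}{D}\right\rceil .$$
*There are constants $\alpha,C>0$ such that, for all small $\delta>0$, the loop is stabilizable if $1-p\lambda^2\ge C\delta^\beta$ and is not stabilizable if $1-p\lambda^2\le\alpha\delta^\beta$.*

This is the combination of (4), (13), and (22). For comparison, suppose that packet $s$ also carries the index $S_{s-1}$. A *consistent* actuator ignores a packet unless this index is the one it currently holds. This is a form of the prediction consistency of [9].

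**Proposition 1.** *With a consistent actuator and $N\ge D+n-1$, the plant (1) is stabilizable if and only if $p\rho(A)^2<1$.*

*Proof.* Necessity is (4). For sufficiency, run a cycle of sec. 3.2 with $r=n-1$ and $\Gamma=I$. After $t_1$, only copies can be accepted. Since $t_1\le s_1+D\le s_1+N-r$, there is no cut, and $x^+=0$. Packets from before the cycle can be accepted only in its first $D$ steps. From time $2D$ until $t_1$, all packets of age at most $D$ are therefore consistent, and $\operatorname{Prob}[t_1\ge k]\le p^{(k-2D)_+}$. The expected cost of the cycle is at most a fixed multiple of $|x|^2$. The acceptance times do not depend on the packet entries, so superposition applies as before. ∎

**Remark 3.** For $D=0$, the consistent actuator coincides with (2). Hence, for $N\ge n-1$, discarding late packets permits stabilization exactly if $(p+\delta)\rho(A)^2<1$. In Case B, this reads $\gamma>\lambda^2\delta$. By Theorem 2, for small $\delta$:

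- late packets are worse than lost ones if $N<N_n-D$, where $\beta<1$;
- they are better than lost ones if $N\ge N_n$, where $\beta>1$.

If all delays $0,\dots,N$ occur, then $\beta=1/(2n-1)$ for every $N\ge n-1$.

It remains to prove the three lemmas.

**Lemma 1.** *If $\nu>\nu_\ell$, then (12) holds for some $X$ in suitable coordinates.*

*Proof.* Let $\mathcal K=\mathcal K_\ell(F,B)$. Consider the convex cone of all matrices
$$FY+YF^{\mathrm T}-\nu X,\qquad 0\preceq X\preceq Y,\quad\operatorname{range}X\subset\mathcal K .$$
Suppose that it contains no negative definite matrix. By separation, some nonzero $Z\succeq0$ has a nonnegative trace product with the whole cone. The choices $Y=yy^{\mathrm T}$, $X=0$ and $Y=X=yy^{\mathrm T}$ with $y\in\mathcal K$ give
$$M:=ZF+F^{\mathrm T}Z\succeq0,\qquad y^{\mathrm T}My\ge\nu\,y^{\mathrm T}Zy\quad(y\in\mathcal K).$$
If $Zy=0$, then $y^{\mathrm T}My=0$, so $My=0$ and $ZFy=0$. Thus $\ker Z$ is $F$-invariant.

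On the quotient by $\ker Z$, take a $Z$-orthonormal basis that extends a basis of the image of $\mathcal K$. Summing $y^{\mathrm T}My$ over this basis gives $2\operatorname{tr}\bar F\ge\nu\dim\mathcal K_\ell(\bar F,\bar B)$, which contradicts $\nu>\nu_\ell$.

So the cone contains a negative definite matrix. Adding a small multiple of $I$ to $Y$, we may assume $Y\succ0$. Now choose coordinates with $Y=I$. ∎

**Lemma 2.** *Let $|\lambda|\ge1$ be fixed. If all eigenvalues of $A$ are within $O(h)$ of $\lambda$ and $|A|^2\le\lambda^2(1+Ch)$, then $|A-\lambda I|=O(h)$.*

*Proof.* Bring $\hat A=A/\lambda$ into unitary Schur form $\Lambda+M$, where $\Lambda=I+O(h)$ is diagonal and $M$ is strictly upper triangular. The matrix $H=(1+Ch)I-\hat A^*\hat A$ is positive semidefinite, and $\operatorname{tr}H=O(h)-\operatorname{tr}(M^*M)$. Hence both $M^*M$ and $H$ are $O(h)$. Expanding $\hat A^*\hat A$ now shows that $M+M^*=O(h)$. Since $M$ is strictly triangular, $M=O(h)$. ∎

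**Lemma 3.** *The estimates (17) and (18) hold.*

*Proof.* For (17), let
$$t=s+D,\qquad s'=s+c-c',\qquad t'=s'+\min(c',D).$$
Then $s<s'\le t<t'\le t+D$. In particular, packet $s'$ is sent before the controller learns whether packet $s$ is accepted at time $t$.

On the event $\chi=1$, that is, $S_{t-1}<s$, we compare two continuations. In the first, $\sigma_t=\dots=\sigma_{t'-1}=\infty$. In the second, $\sigma_t=D$ and $\sigma_{t+1}=\dots=\sigma_{t'-1}=\infty$. They are independent of $\mathcal G_t$ and have the probabilities
$$\pi_0=p^{t'-t},\qquad \pi_1=q_D\,p^{t'-t-1}.$$
In both, $S_{t'-1}<s'$. By (9), up to a zero-mean noise term independent of $\mathcal G_t$ and the network, $R_{s',c'}$ equals respectively
$$y_0=\Phi_{s+c}(U_{s'}-U_{S_{t-1}})+\Pi A^{c-D}\xi_t,$$
$$y_1=\Phi_{s+c}(U_{s'}-U_s)+\Pi A^{c-D}(\xi_t+e_{t,D}).$$
Both vectors are $\mathcal G_t$-measurable. Therefore
$$\mathrm E|R_{s',c'}|^2\ge\mathrm E\,\chi\big(\pi_0|y_0|^2+\pi_1|y_1|^2\big)\ge\frac{\pi_0\pi_1}{\pi_0+\pi_1}\,\mathrm E\,\chi|y_0-y_1|^2\ge p^Dq_D\,\mathrm E\,\chi|y_0-y_1|^2 .$$
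The packet $U_{s'}$ cancels in the difference:
$$\chi(y_0-y_1)=R_{s,c}-\chi\,\Pi A^{c-D}(\xi_t+e_{t,D}).$$
Averaging over $s$ and using the triangle inequality proves (17).

For (18), let $\Delta=\mathbf 1\{S_{s+j-1}<s\}(U_s-U_{S_{s+j-1}})$, so that $e_{s+j,j}=\Phi_{s+j}(\Delta)$. Let $c\ge j$. With probability at least $p^D$, independently of $\mathcal G_{s+j}$, we have $\sigma_k=\infty$ for $s+j\le k<s+\min(c,D)$. In that event, $T_{s,c}=\Phi_{s+c}(\Delta)$. Hence $\|\Phi_{s+c}(\Delta)\|\le p^{-D/2}\|T_c\|$. By (8),
$$\|B\Delta(s+c)\|\le C\big(\|T_c\|+\|T_{c+1}\|\big)\qquad(j\le c\le N-r).$$
Now write
$$A^{N+1-j}e_{s+j,j}=\sum_{c=j}^NA^{N-c}B\Delta(s+c).$$
The terms with $c>N-r$ lie in $\mathcal K_r$. For each other term, expand $A^{N-c}$ in powers of $A-\lambda I$. By (15), the term is within $Ch^r|B\Delta(s+c)|$ of $\mathcal K_r$. Finally, the left side differs from $\lambda^{N+1-j}e_{s+j,j}$ by at most $Ch|e_{s+j,j}|$. This proves (18). ∎

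## 4. EXAMPLES

The first example refutes the conjecture of [1] without any limit. Let
$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad N=1,\quad q_0=0.78,\quad q_1=0.02,\quad p=0.2 .$$
If late packets are discarded, the loop is stabilizable by Remark 3, since $0.22\cdot4<1$. The optimal controller of [6] then has bounded cost per step.

Suppose that the loop is also stabilizable with the actuator (2). In the coordinates of (14), write $A^{-1}=\frac12I+\Xi$, where $\Xi$ is nilpotent, and let $\eta=|\Xi|$. The singular values of $A^{-1}$ have product $1/4$ and difference $\eta$. By (14), the smaller one is at least $\sqrt{0.2}$. Hence $\eta^2\le0.0125$ and
$$\operatorname{tr}(A^{-1}A^{-\mathrm T})=\tfrac12+\eta^2\le0.5125 .$$

Put $b=A^{-1}B$ and $y=\|b\,U_k(k+1)\|$. The component of $e_0$ orthogonal to $b$ has norm at most $\eta y$. The jump $e_{k+1,1}=\mathbf 1\{\sigma_k\ne0\}\,b\,U_k(k+1)$ is parallel to $b$, and $\|e_1\|=\sqrt{0.22}\,y$. The trace of (14) and the Cauchy–Schwarz inequality give
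$$
\begin{aligned}
0.5125&\ge0.4+0.78\,(1-\eta y)_+^2+0.02\Big[1+\big(\sqrt{0.22}\,y-1\big)^2\Big]\\
&\ge0.42+\frac{(\sqrt{0.22}-\eta)^2}{0.22/0.78+\eta^2/0.02}>0.56 .
\end{aligned}
$$
This is a contradiction. No controller stabilizes this plant if the 2% of late packets are accepted.

The second example illustrates Theorem 1. Take $m=1$, $n=3$, $D=2$, and let all eigenvalues of $F$ have real part $\mu>0$.

| $N$ | 2–4 | 5–6 | 7–9 | 10–11 | $\ge12$ |
|---|---|---|---|---|---|
| critical rate | $6\mu$ | above $3\mu$, at most $6\mu$ | $3\mu$ | above $2\mu$, at most $3\mu$ | $2\mu$ |

The length $N=4$ covers the largest delay plus a full deadbeat sequence. Still, the actuator (2) needs three times the ideal rate $2\mu$, which the consistent actuator attains at the same length.

## 5. CONCLUSIONS

Accepting late packets can shrink the stability region of optimal sequence-based control, contrary to the conjecture in [1]. In both cases studied here, the effect is governed by the lengths $N_\ell=(2\ell-1)D+\ell-1$. A consistency check at the actuator restores the ideal region with $N=D+n-1$.

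Theorems 1 and 2 are asymptotic, and they assume i.i.d. delays whose usable values form an interval. We have not determined the critical rate between the plateaus, or whether late packets help when $\beta=1$. A closed-form region for arbitrary plants and delay distributions also remains open, as does the case of correlated delays.

## REFERENCES

[1] J. Fischer, A. Hekler, M. Dolgov, and U. D. Hanebeck, "Optimal sequence-based LQG control over TCP-like networks subject to random transmission delays and packet losses," arXiv:1211.3020, 2012.

[2] A. Bemporad, "Predictive control of teleoperated constrained systems with unbounded communication delays," in *Proc. IEEE Conf. Decision and Control*, 1998.

[3] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[4] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

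[5] C. Tan, L. Li, and H. Zhang, "Stabilization of networked control systems with both network-induced delay and packet dropout," *Automatica*, vol. 59, 2015.

[6] V. Gupta, B. Sinopoli, S. Adlakha, A. Goldsmith, and R. Murray, "Receding horizon networked control," in *Proc. Allerton Conf.*, 2006.

[7] J. Fischer, M. Dolgov, and U. D. Hanebeck, "On stability of sequence-based LQG control," in *Proc. IEEE Conf. Decision and Control*, 2013.

[8] D. E. Quevedo and I. Jurado, "Stability of sequence-based control with random delays and dropouts," arXiv:1311.1568, 2013.

[9] L. Grüne, J. Pannek, and K. Worthmann, "A prediction based control scheme for networked systems with delays and packet dropouts," in *Proc. IEEE Conf. Decision and Control*, 2009.

[10] S. Beger, Y. Lin, K. Stanojevic, and S. Hirche, "Optimal delay compensation in networked predictive control," arXiv:2512.11492, 2025.

[11] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, 1990.
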